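# PACS Learning without Simulating Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Guijarro proved that every class learnable with membership and equivalence queries is learnable in the PACS model. We give a simpler proof that never runs the query algorithm. The learner reads the examples as hypotheses and outputs the most frequent one that is consistent with the sample. By Chebyshev's inequality, this rule identifies the target exactly with high probability.

## 1 Introduction

In Valiant's PAC model [12], a learner must approximate an unknown concept from random examples, whatever their distribution. Li and Vitányi [8] obtained a more permissive model, simple-PAC, by drawing the examples from the universal distribution. Denis, D'Halluin and Gilleron [3] then conditioned that distribution on a representation of the target. In their model, called PACS, an example is likely when it is easy to compute from the target.

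The main theorem of Castro and Guijarro [2, Theorem 3.3] says that learnability with membership and equivalence queries implies PACS learnability. Their proof has four steps. It fixes a canonical teacher, bounds the complexity of every word exchanged with that teacher, shows that a sample contains all these words, and replays the exchange from the sample. Parekh and Honavar [11] obtain PACS learnability from characteristic samples and teaching sets, and Denis and Gilleron [4] give a related transfer from teaching models. All these arguments capture a whole set of prescribed examples and pass it to another learner.

Our proof needs no teacher, no prescribed set and no simulation. It rests on two observations: the target's representation is itself a likely example, and a likely wrong hypothesis has a likely counterexample. Hence the most frequent consistent hypothesis in the sample is correct. Since the query algorithm plays no part, the conclusion holds for every representation class.

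Reading examples as hypotheses is not a new idea. It is the collusion familiar from teaching models [5], and Parekh and Honavar point out, in their work on DFA, that the PACS model admits it [11] (we report that discussion from memory). A consistency test alone, however, guarantees only an approximate hypothesis, whereas the proof in [2] yields an exact one. We add the second observation and the choice by frequency, which give exactness with no analysis of approximation error. We know of no earlier use of this step.

Section 2 fixes the model and Section 3 contains the whole proof. Section 4, on which the proof does not depend, treats simple-PAC learning and a variant of PACS with short examples.

## 2 Preliminaries

Examples and representations are words over a finite alphabet $\Sigma$ with at least two letters. Words are ordered by length and then lexicographically, and $\lambda$ is the empty word.

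A *representation class* is a set $\mathcal R\subseteq\Sigma^*$ in which each word names a concept, that is, a subset of $\Sigma^*$. As usual, one can decide in polynomial time whether a word belongs to $\mathcal R$, and how a given representation labels a given example. We write $h\triangle r$ for the set of words that $h$ and $r$ label differently, and $l(r)$ for the length of a shortest representation equivalent to $r$. Query learning means polynomial-time exact learning, as in [1, 2].

Let $K(x|y)$ be prefix Kolmogorov complexity and let $K(x)=K(x|\lambda)$. We use two elementary facts [9]. First, programs can be concatenated and composed. Thus, for a fixed partial computable $F$ and $k\ge0$,

$$K(F(r,y_1,\dots,y_k)\,|\,r)\le K(y_1|r)+\dots+K(y_k|r)+O(1) \tag{1}$$

wherever $F$ is defined. Second, for each fixed $\alpha>1$, positive integers satisfy $K(n|r)\le\alpha\log n+O(1)$.

Exactly as in [2], the distribution $\mathbf m_r$ on $\Sigma^*$ is

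$$\mathbf m_r(x)=\mu_r2^{-K(x|r)},$$

where the normalizing factor satisfies $\mu_r\ge1$ by Kraft's inequality. For $h\in\mathcal R$, the expression $\mathbf m_r(h)$ always means the probability of the single word $h$.

**Definition 2.1** *A class $\mathcal R$ is PACS learnable if a polynomial-time algorithm does the following for every $r\in\mathcal R$. Given $\epsilon,\delta\in(0,1)$, a bound $s\ge l(r)$, and independent examples drawn from $\mathbf m_r$ and labelled by $r$, it outputs with probability at least $1-\delta$ some $h\in\mathcal R$ with $\mathbf m_r(h\triangle r)<\epsilon$. Replacing $\mathbf m_r$ by $\mathbf m_\lambda$ defines simple-PAC learnability.*

There are two ways to account for the lengths of examples, and we cover both. Under the *unbounded convention*, the time is polynomial in $s$, $1/\epsilon$, $1/\delta$ and the length of the longest example drawn. Under the *bounded convention*, which corresponds to the bounded teachers of [2], the learner also receives $n$ and only its errors in $\Sigma^{\le n}$ count. Its time is then polynomial in $n$, $s$, $1/\epsilon$ and $1/\delta$, and it need not read a long example to the end.

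## 3 From frequent examples to PACS learning

Fix a representation class $\mathcal R$. The first lemma states the two observations.

**Lemma 3.1** *There is a constant $c\in(0,1]$ such that, for all $r,h\in\mathcal R$,*

1. *$\mathbf m_r(r)\ge c$;*
2. *if $x$ is the first word of $h\triangle r$, then $\mathbf m_r(x)\ge c\,\mathbf m_r(h)$.*

**Proof** By (1), $K(r|r)=O(1)$. Exhaustive search finds $x$ from $r$ and $h$, so (1) also gives $K(x|r)\le K(h|r)+O(1)$. Now apply the definition of $\mathbf m_r$. $\Box$

The *frequency* $f(x)$ of a word $x$ in a sample is the fraction of draws equal to $x$.

**Lemma 3.2** *Draw $N\ge1/(\delta\eta^2)$ words independently from any distribution $D$. With probability at least $1-\delta$, every word $x$ satisfies $|f(x)-D(x)|<\eta$.*

**Proof** The variance of $f(x)$ is at most $D(x)/N$. By Chebyshev's inequality, the probability that some $x$ fails is at most $\sum_xD(x)/(N\eta^2)\le\delta$. $\Box$

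We can now prove the theorem.

**Theorem 3.3** *Every representation class, and in particular every class learnable with membership and equivalence queries, is PACS learnable. Moreover, with probability at least $1-\delta$ the output is equivalent to the target (on $\Sigma^{\le n}$, under the bounded convention).*

**Proof** Put $\eta=c^2/3$, draw $\lceil1/(\delta\eta^2)\rceil$ examples, and apply the following polynomial-time rule.

> Among the sampled words that belong to $\mathcal R$ and, as hypotheses, label the whole sample correctly, output a most frequent one.

By Lemma 3.2, with probability at least $1-\delta$ every frequency differs from its probability by less than $\eta$. Assume this. Then $f(r)>c-\eta>0$, so $r$ is a candidate and the output $h$ satisfies $f(h)\ge f(r)$. Therefore

$$\mathbf m_r(h)>c-2\eta\ge c/3.$$

If $h\triangle r$ had a first word $x$, Lemma 3.1 would give $\mathbf m_r(x)>c^2/3=\eta$, and hence $f(x)>0$. But $h$ labels every sampled word correctly. So $h\triangle r$ is empty.

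Under the bounded convention, ignore candidates longer than $s$ and labels of words longer than $n$. Let $r_n$ be the first word of $\mathcal R$ that agrees with $r$ on $\Sigma^{\le n}$. It has length at most $s$ and is computable from $r$ and $n$, so $\mathbf m_r(r_n)\ge c/n^2$ if $c$ was chosen small enough. If $h$ errs in $\Sigma^{\le n}$, then the first word of $h\triangle r$ lies in $\Sigma^{\le n}$. The same argument therefore applies, with $r_n$ as the correct candidate and $c/n^2$ in place of $c$. $\Box$

Under the unbounded convention the sample size depends on neither the target nor $\epsilon$. The extensions to other teachers and queries indicated in [2] need no further argument. The same is true of the PACS learnability of DFA and DNF, and even of Boolean circuits.

The samples in [2] grow only logarithmically with $1/\delta$. Definition 2.1 does not require this, but our rule achieves it too. The Dvoretzky–Kiefer–Wolfowitz inequality [10] says that the empirical distribution function of $N$ independent draws deviates somewhere by more than $t$ from the true one with probability at most $2e^{-2Nt^2}$. A frequency is a difference of two values of that function. Taking $t=\eta/3$ shows that $N=O(\eta^{-2}\log(2/\delta))$ suffices in Lemma 3.2.

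## 4 Simple-PAC and PACS with short examples

Fix a constant $d$ and let $\mathrm{simple}(\mathcal R)=\{r\in\mathcal R:K(r)\le d\log l(r)\}$. Castro and Guijarro show that this class is simple-PAC learnable when $\mathcal R$ has a PACS algorithm satisfying an additional condition, their property P. They deduce the same conclusion when $\mathcal R$ is query learnable [2, Theorem 4.2 and Corollary 4.3], and they ask whether property P is necessary. It is not.

**Theorem 4.1** *For every representation class $\mathcal R$, the class $\mathrm{simple}(\mathcal R)$ is simple-PAC learnable with hypotheses in $\mathcal R$.*

**Proof** Let $r\in\mathrm{simple}(\mathcal R)$, so that $K(r)\le d\log s$. Apply (1) with the empty condition. The first word $x$ of $h\triangle r$ satisfies $K(x)\le K(h)+K(r)+O(1)$, and also $K(r_n)\le K(r)+2\log n+O(1)$. Hence, for a constant $c_0\in(0,1]$ and $c=c_0s^{-d}$,

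$$\mathbf m_\lambda(r)\ge c,\qquad \mathbf m_\lambda(r_n)\ge c/n^2,\qquad \mathbf m_\lambda(x)\ge c\,\mathbf m_\lambda(h).$$

The proof of Theorem 3.3 uses nothing else about the distribution, and its sample size is polynomial in $1/c$ and $1/\delta$. $\Box$

Our rule needs a representation to be able to occur as an example, as it can under the distribution defined in [2]. One could change the model by conditioning $\mathbf m_r$ on $\Sigma^{\le n}$, with $n$ possibly smaller than $l(r)$. The simulation in [2] adapts directly to that variant, and we do not claim a shorter proof for it. Still, the target can be read from the sample there too, unless the domain is small enough to tabulate. The argument combines Chinese remainder codes [7] with a prefix search in the style of Goldreich and Levin [6].

**Proposition 4.2** *Let $D$ be $\mathbf m_r$ conditioned on $\Sigma^{\le n}$. A class learnable with membership and equivalence queries satisfies Definition 2.1, under the bounded convention, with $D$ in place of $\mathbf m_r$. The query algorithm is needed only when $n=O(\log(2ns/\delta))$.*

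**Proof** Note that $D\ge\mathbf m_r$ on $\Sigma^{\le n}$. Also, if each of $k$ words has probability at least $\gamma$, then $\lceil\gamma^{-1}\ln(2k/\delta)\rceil$ draws miss one of them with probability at most $\delta/2$, by the union bound.

Let $\nu(u)$ be the rank of the word $u$, and choose an integer $b=O(s)$ with $\nu(u)<2^b$ for all $|u|\le s$. Let $p_j$ be the $j$th prime. For a multiple $Q$ of $b$, put

$$G(u)=\{\langle j,\ \nu(u)\bmod p_j\rangle:1\le j\le Q\},$$

where a fixed pairing encodes these pairs as words of length $O(\log Q)$. Distinct $u,v\in\Sigma^{\le s}$ satisfy $|G(u)\cap G(v)|<b$, because $\nu(u)-\nu(v)$ has fewer than $b$ prime divisors.

If $u$ is a prefix of $r_n$, the $j$th word of $G(u)$ is computable from $r$, $n$, $|u|$ and $j$. Its probability under $\mathbf m_r$ is thus $\Omega(n^{-2}s^{-2}Q^{-3/2})$. Provided that all pairs fit in $n$ letters, a sample of size

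$$N=O\big(n^2s^2Q^{3/2}\log(2sQ/\delta)\big)$$

contains $G(u)$ for every such prefix, with probability at least $1-\delta/2$. Choose $Q$ polynomial in $n$, $s$ and $1/\delta$ so that $N<Q^2/(2b)$.

Call $u\in\Sigma^{\le s}$ *present* if the sample contains $G(u)$. Fewer than $t=Q/b$ words are present, since $t$ of them would account for at least $tQ-\binom t2b>N$ distinct examples. Starting at $\lambda$ and extending present words one letter at a time, we obtain in polynomial time a list of fewer than $Q$ words that includes $r_n$. Output a member of the list that lies in $\mathcal R$ and is consistent with $M=\lceil\epsilon^{-1}\ln(2Q/\delta)\rceil$ fresh examples. The probability that some member with error at least $\epsilon$ passes this test is at most $Q(1-\epsilon)^M\le\delta/2$.

If the pairs do not fit, then $n=O(\log Q)$. In that case $\Sigma^{\le n}$ has $Q^{O(1)}$ words, each of probability at least $Q^{-O(1)}$. A polynomial sample contains them all with probability at least $1-\delta$, and we answer the query algorithm from this complete table. $\Box$

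## 5 Conclusions and Further Work

The theorem of Castro and Guijarro follows from two immediate inequalities for $\mathbf m_r$ and a variance bound. The same proof removes property P from their result on simple concepts. It also shows that the simple-PAC learnability of $\mathrm{simple}(\mathcal R)$ does not depend on the reference machine, which affects only the constant in the sample size. We have not settled their question about machine independence for arbitrary classes.

The simulation in [2] has a feature that PACS learnability does not record: it still works if an adversary adds correctly labelled examples to the sample, whereas our rule depends on frequencies. It would be interesting to find a natural change in the distribution alone that keeps the query learnable classes learnable but prevents the sample from spelling out the target. Proposition 4.2 shows that bounding the length of the examples is not enough.
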